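# Confidence Intervals for Randomly Collected Data: the Price of Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a mean, or of any linear functional, of $n$ arbitrary bounded values observed on a random subset with known distribution. The usual estimators are weighted sums of the observations. We determine how much is lost by restricting to them. At confidence level $1-\delta$, their intervals are longer than the shortest possible ones by a factor at most of order $1/\sqrt{\delta\log(1/\delta)}$, provided that their failure probability may be $(1+\varepsilon)\delta$. This holds for every population size and every sampling distribution, and the order is attained. For a doubling loss $\ell$, we show that the worst ratio of the linear to the unrestricted minimax risk is, up to constants, the largest factor by which $\ell(t)/t^2$ increases. The proofs use a bounded prior that is nearly Gaussian in every direction, obtained from a fixed-point equation.

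## 1 Introduction

In surveys and randomized experiments, one often knows how the data were collected but has no credible model for the values. It is then natural to treat the values as arbitrary bounded numbers and to take all probabilities over the sampling. Chen, Valiant and Valiant (2020) developed this point of view for general sampling distributions, including importance sampling, snowball sampling and selective prediction.

Their algorithms produce *semilinear* estimators. These are weighted sums of the observations, with weights that may depend on which units were sampled but not on their values. They asked how much worse such estimators can be than arbitrary ones. For the mean squared error they conjectured a small constant factor and reported an example with ratio $1.004$.

The question is at least as relevant for confidence intervals, and a comparison of mean squared errors does not answer it. An estimator with a short interval may make rare but very large errors, so a lower bound on its variance says nothing about its interval. In the other direction, a variance bound gives only Chebyshev's inequality. In classical models with a fixed design, affine intervals are nearly shortest at all high confidence levels (Donoho, 1994; Juditsky and Nemirovski, 2009). We show that under random sampling they are within a constant factor at each fixed level, and we find the exact rate at which this factor grows with the confidence.

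Our contributions are as follows.

- We construct bounded priors whose posteriors are as spread out as those of a given Gaussian prior, for all samples and targets at once, with no dependence on the dimension (Proposition 4).
- We show that the price of linearity at confidence $1-\delta$ is of exact order $1/\sqrt{\delta\log(1/\delta)}$ (Theorem 10). At any fixed level, a semidefinite program attains a constant factor (Corollary 6).
- We determine the price of linearity for every doubling loss (Theorem 11). For the loss $t^p$ it is bounded when $0<p\le2$ and can be polynomial in $n$ when $p>2$.

Sections 2 and 3 set up the problem and discuss earlier work. Section 4 gives two duality lemmas, and Section 5 constructs the priors. Section 6 presents the example behind our separations. Confidence intervals are treated in Section 7 and general losses in Section 8.

## 2 Notations

For $A\subset[n]=\{1,\dots,n\}$, we write $x_A$ for the restriction of $x$ to $A$, $\mathbf 1_A$ for the indicator vector of $A$, and $\mathbb R^A$ for the vectors of $\mathbb R^n$ supported in $A$. The coordinatewise product is $x\circ y$, and scalar functions act on vectors coordinatewise. We set
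$$\mathcal S=\{\Gamma\in\mathbb R^{n\times n}:\ \Gamma\succeq0,\ \Gamma_{ii}\le1\text{ for all }i\}.$$
A *random sign vector* is a random element of $\{-1,1\}^n$ with an arbitrary joint law. The symbols $P$ and $E_P$ refer to the sampling, while $\mathbb P$ and $\mathbb E$ refer to auxiliary random variables independent of it. Logarithms are natural.

## 3 Estimation from randomly collected data

A *scenario* is a pair $\omega=(A,b)$ with $A\subset[n]$ and $b\in\mathbb R^n$. A *design* is a known, finitely supported distribution $P$ on scenarios. The data $x\in[-1,1]^n$ are fixed and unknown. We draw $\omega\sim P$, observe $\omega$ and $x_A$, and estimate $b^\top x$. The population mean corresponds to $b=\mathbf 1/n$.

An *estimator* is a family of Borel functions $f_\omega(x_A)$. It is *semilinear* if $f_\omega(x_A)=a_\omega^\top x$ with $a_\omega\in\mathbb R^A$. Its error is then $|u_\omega^\top x|$, where $u_\omega=b-a_\omega$.

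An estimator is *$(r,\delta)$-accurate* if
$$P\big(|f_\omega(x_A)-b^\top x|>r\big)\le\delta\qquad\text{for all }x\in[-1,1]^n .$$
Let $r_P(\delta)$ be the infimum of the $r$ for which such an estimator exists. For a loss $\ell$, let
$$\mathcal R_P(\ell)=\inf_f\ \sup_{x\in[-1,1]^n}E_P\,\ell\big(|f_\omega(x_A)-b^\top x|\big).$$
The same quantities over semilinear estimators are $r_P^{\rm lin}(\delta)$ and $\mathcal R_P^{\rm lin}(\ell)$.

### 3.1 Related work

Chen et al. (2020) compute an estimator whose mean squared error is within $\pi/2$ of that of the best *semilinear* estimator. Brown-Cohen (2021) gives faster algorithms and a combinatorial condition that forces every estimator to have constant error. Design-based minimax risks have recently been studied for unbiased survey estimators (Aronow and Lopatto, 2026) and for network experiments (Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026). We know of no earlier comparison of $r_P^{\rm lin}$ with $r_P$ for general designs and $\delta>0$. For $\delta=0$ they are equal, by the theorem of Smolyak (1965).

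Several of our ingredients have classical antecedents. Truncating a Gaussian vector and absorbing the remainder is a standard way to prove Grothendieck's inequality (Vershynin, 2018, Section 3.5), and Lemma 3 is a fixed-point form of that idea. For linear operators, passing from boundedness in probability to a second-moment bound off a small set goes back to Nikishin (1970) and Maurey (1974). Lemma 1 uses a standard jointly convex reweighting, applied to vectors supported on overlapping groups by Obozinski, Jacob and Vert (2011).

The example of Section 6 combines pairwise independent sampling (Chor and Goldreich, 1989) with a median of averages (Bellare, Goldreich and Goldwasser, 1993). It reproduces for bounded data, and against all weightings, the gap between the empirical mean and sub-Gaussian estimators that Catoni (2012) exhibited for heavy-tailed data.

## 4 Some properties of semilinear estimators

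### 4.1 Residual variance

For $\omega=(A,b)$ and $\Gamma\succeq0$, let
$$V_\omega(\Gamma)=\min_{a\in\mathbb R^A}(b-a)^\top\Gamma(b-a).$$
For a random vector $Y$, we write $V_\omega(Y)=V_\omega(\mathbb EYY^\top)$. As a minimum of linear functions, $V_\omega$ is concave in $\Gamma$.

### 4.2 From priors to worst-case data

The first lemma reduces the construction of a semilinear estimator to the case where the law of the data is known. It applies to some non-convex losses and still yields deterministic weights.

**Lemma 1.** *Let $\varphi:\mathbb R\to\mathbb R_+$ be convex, let $\mathcal C\subset\mathbb R_+^2$ be convex and non-empty, and put $\Psi(v)=\inf_{(c,w)\in\mathcal C}(c+wv)$. Suppose that every random sign vector $X$ satisfies*
$$E_P\,\Psi\Big(\inf_{a\in\mathbb R^A}\mathbb E\,\varphi\big((b-a)^\top X\big)\Big)<M. \tag{1}$$
*Then there are $a_\omega\in\mathbb R^A$ and $(c_\omega,w_\omega)\in\mathcal C$ such that, for all $x\in[-1,1]^n$,*
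$$E_P\,\Psi\big(\varphi(u_\omega^\top x)\big)\ \le\ E_P\big[c_\omega+w_\omega\varphi(u_\omega^\top x)\big]\ <\ M. \tag{2}$$

**Proof.** Let $\mathcal U$ be the set of functions on $\{-1,1\}^n$ that dominate the middle term of (2) for some choice of $(a_\omega,c_\omega,w_\omega)_\omega$.

This set is convex. Given two choices and $\lambda\in[0,1]$, take in each scenario
$$(\bar c,\bar w)=\lambda(c,w)+(1-\lambda)(c',w'),\qquad \bar a=\frac{\lambda wa+(1-\lambda)w'a'}{\bar w},$$
with $\bar a=0$ if $\bar w=0$. Convexity of $\varphi$ gives $\bar w\varphi(\bar u^\top x)\le\lambda w\varphi(u^\top x)+(1-\lambda)w'\varphi(u'^\top x)$.

Suppose that $\mathcal U$ misses the open convex set $\{y:\max_xy(x)<M\}$. A separating functional is then nonnegative and can be normalized to a probability $\pi$, with $\langle\pi,y\rangle\ge M$ on $\mathcal U$. But the infimum of $\langle\pi,y\rangle$ over $\mathcal U$ is the left side of (1) for $X\sim\pi$, a contradiction.

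Thus some choice makes the middle term of (2) less than $M$ at all vertices. By convexity in $x$, the same holds on the cube. The first inequality in (2) follows from the definition of $\Psi$. ∎

The segment $\mathcal C=\{(1-w,w):0\le w\le1\}$ gives $\Psi(v)=\min(1,v)$.

### 4.3 A dual formulation for the tail

Fix a random sign vector $X$, a scenario $(A,b)$ and $\delta\in(0,1)$. A *witness* is a function $\xi$ on $\{-1,1\}^n$ such that
$$\mathbb E|\xi(X)|\le\sqrt\delta,\qquad|\xi|\le1/\sqrt\delta,\qquad h:=\mathbb E[\xi(X)X]\ \text{ vanishes on }A. \tag{3}$$
The first two conditions imply $\mathbb E\,\xi(X)^2\le1$.

**Lemma 2.**

*(a) If every witness satisfies $b^\top h\le\sqrt\delta\,R$, then some $a\in\mathbb R^A$ satisfies $\mathbb E\big(|(b-a)^\top X|-R\big)_+\le\delta R$.*

*(b) For every witness and every bounded random vector $Y$ independent of $X$,*
$$\mathbb E\Big(\sum_ib_ih_iY_i\Big)^2\le V_\omega(X\circ Y).$$

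**Proof.** (a) Take a multiplier $s\ge0$ for the first constraint in (3), and a multiplier $a\in\mathbb R^A$ for the third. Linear programming duality gives
$$\max_\xi b^\top h=\min_{a,\ s\ge0}\Big\{\sqrt\delta\,s+\frac1{\sqrt\delta}\,\mathbb E\big(|(b-a)^\top X|-s\big)_+\Big\}.$$
At a minimizer, $s\le R$ and the expectation is at most $\delta R$. The claim follows.

(b) Since $h_A=0$, every $a\in\mathbb R^A$ satisfies
$$\sum_ib_ih_iY_i=\mathbb E\big[\xi(X)\,(b-a)^\top(X\circ Y)\mid Y\big].$$
Apply the Cauchy–Schwarz inequality, average over $Y$, and minimize over $a$. ∎

## 5 Bounded priors with Gaussian spread

Under a Gaussian prior with covariance $\Gamma$, the posterior standard deviation of $b^\top x$ is $\sqrt{V_\omega(\Gamma)}$. Shrinking this prior until it fits in the cube would cost a factor $\sqrt{\log n}$. We clip it instead, after enlarging the covariance so that it dominates its own clipping error.

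### 5.1 A fixed point

For $K>0$, let $\tau(s)=\operatorname{sign}(s)(|s|-K)_+$. Then $s-\tau(s)\in[-K,K]$.

**Lemma 3.** *Let $\Gamma\in\mathcal S$, $\gamma\in(0,1)$ and $K=2\sqrt{\log(4/\gamma)}$. There is $\Sigma\succeq\Gamma$ such that $g\sim N(0,\Sigma)$ satisfies*
$$\mathbb E\big(u^\top\tau(g)\big)^2\le\gamma\,u^\top\Sigma u\qquad\text{for all }u\in\mathbb R^n .$$

**Proof.** For $z\sim N(0,I)$, put $T(\Sigma)=\mathbb E\,\tau(\Sigma^{1/2}z)\tau(\Sigma^{1/2}z)^\top$. This map is continuous, since $\tau$ is Lipschitz and the matrix square root is continuous. If $\Sigma_{ii}\le2$, then
$$T(\Sigma)_{ii}=\int_0^\infty2s\,\mathbb P(|g_i|>K+s)\,ds\le\int_0^\infty2s\,e^{-(K+s)^2/4}\,ds\le4e^{-K^2/4}=\gamma .$$
Hence $\Sigma\mapsto\Gamma+T(\Sigma)/\gamma$ maps the compact convex set $2\mathcal S$ into itself. Brouwer's theorem provides a fixed point. It satisfies $\Sigma\succeq\Gamma$ and $T(\Sigma)=\gamma(\Sigma-\Gamma)\preceq\gamma\Sigma$. ∎

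### 5.2 A lower bound for all estimators

For $\eta\in(0,1/2]$, define
$$c_\eta=\frac{\eta}{6\sqrt{\log(108/\eta^3)}}<1 .$$

**Proposition 4.** *For every $\Gamma\in\mathcal S$ there is a random vector $Z\in[-1,1]^n$ such that, for every scenario $\omega=(A,b)$ with $V_\omega(\Gamma)>0$ and every Borel function $f$,*
$$\mathbb P\Big(|f(Z_A)-b^\top Z|>c_\eta\sqrt{V_\omega(\Gamma)}\Big)\ge1-\eta .$$

**Proof.** Put $\alpha=\eta/3$. Apply Lemma 3 with $\gamma=\alpha^3$, so that $c_\eta=\alpha/K$, and let $Z=(g-\tau(g))/K$.

Given $\omega$, let $u=b-a$ attain $V_\omega(\Sigma)$, and put $\sigma^2=u^\top\Sigma u\ge V_\omega(\Gamma)$. By the normal equations, $u^\top g\sim N(0,\sigma^2)$ is uncorrelated with $g_A$, hence independent of it. We have
$$K\big(b^\top Z-f(Z_A)\big)=u^\top g-u^\top\tau(g)-\zeta,$$
where $\zeta=K(f(Z_A)-a^\top Z)$ is a function of $g_A$.

If the left side is at most $\alpha\sigma$ in absolute value, then either $|u^\top\tau(g)|>\alpha\sigma$ or $|u^\top g-\zeta|\le2\alpha\sigma$. The first event has probability at most $\gamma/\alpha^2=\alpha$, by Lemma 3. The second has probability at most $4\alpha/\sqrt{2\pi}\le2\alpha$, by conditioning on $g_A$. ∎

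**Corollary 5.** *Suppose that an $(r,\delta)$-accurate estimator exists, and put $\rho=r/c_\eta$. Then*
$$P\big(V_\omega(\Gamma)>\rho^2\big)\le(1+2\eta)\delta\le2\delta\qquad\text{for all }\Gamma\in\mathcal S. \tag{4}$$

**Proof.** Averaging the accuracy guarantee over $x=Z$ gives $(1-\eta)P(V_\omega(\Gamma)>\rho^2)\le\delta$. Finally, $1/(1-\eta)\le1+2\eta$. ∎

### 5.3 Algorithms

This already settles the case of a fixed confidence level. For $R>0$, consider the problem
$$\min\ E_P(1-w_\omega)+\frac1{R^2}\sum_i\nu_i\qquad\text{s.t.}\qquad E_P\,\frac{(w_\omega b-v_\omega)(w_\omega b-v_\omega)^\top}{w_\omega}\preceq\operatorname{diag}(\nu), \tag{5}$$
over $w_\omega\in[0,1]$, $v_\omega\in\mathbb R^A$ and $\nu\in\mathbb R^n$. If $w_\omega=0$, we require $v_\omega=0$ and read $0/0$ as $0$. By a Schur complement, (5) is a semidefinite program of size polynomial in $n$ and the number of scenarios.

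**Corollary 6.** *For any feasible point of (5) with objective value $M$, the weights $a_\omega=v_\omega/w_\omega$ are $(R,M)$-accurate. If some estimator is $(r,\delta)$-accurate with $\delta>0$, and $R\ge2r/(c_\eta\sqrt{\eta\delta})$, then the value of (5) is less than $(1+3\eta)\delta$.*

**Proof.** The constraint reads $H\preceq\operatorname{diag}(\nu)$, where $H=E_P\,w_\omega u_\omega u_\omega^\top$. The first claim follows from
$$P(|u_\omega^\top x|>R)\le E_P(1-w_\omega)+x^\top Hx/R^2 .$$

For the second, apply Lemma 1 with $\Psi=\min(1,\cdot)$ and $\varphi(y)=\pi y^2/(2R^2)$. By (4), the left side of (1) is at most $(1+2\eta)\delta+\pi\eta\delta/8$. We obtain weights with
$$E_P(1-w_\omega)+\frac{\pi}{2R^2}\max_{x\in\{-1,1\}^n}x^\top Hx<(1+3\eta)\delta .$$
Nesterov's theorem (1998), in its dual form, states that every $H\succeq0$ admits $\nu$ with $H\preceq\operatorname{diag}(\nu)$ and $\sum_i\nu_i\le\frac\pi2\max_{x\in\{-1,1\}^n}x^\top Hx$. This gives the required feasible point. ∎

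## 6 An illustrative example: lines in a finite plane

Let $k\ge2$ be even, let $m\ge2$, and choose a prime $q$ with $km\le q\le2km$. The population is $\mathbb F_q^2$, so that $n=q^2$. The target is the population mean $\mu$.

Fix disjoint sets $\Theta_1,\dots,\Theta_k\subset\mathbb F_q$ of size $m$. Independently for each $j$, draw a line $L_j$ with slope $\theta_j$ uniform in $\Theta_j$ and with an independent uniform intercept. We observe $A=\bigcup_jL_j$, which determines the lines because $k<q$. Call this design $P_{k,m}$.

**Lemma 7.** *Under $P_{k,m}$, the following hold.*

*(a) Let $\hat\mu$ be a median of the $k$ line averages. For all $x\in[-1,1]^n$ and $s>0$,*
$$P(|\hat\mu-\mu|>s)\le\Big(\frac{2e}{kms^2}\Big)^{k/2}.$$

*(b) Put $c_*=c_{1/2}/16$. For every semilinear estimator there is $x\in[-1,1]^n$ with*
$$P\big(|u_\omega^\top x|>c_*/k\big)\ge\frac1{8m}.$$

**Proof.** (a) Let $\Pi_\theta$ be the orthogonal projection onto the centered functions that are constant on each line of slope $\theta$. Lines of different slopes meet in exactly one point, so these projections are mutually orthogonal. The average $Y_j$ of $x$ on $L_j$ therefore satisfies
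$$\sum_jE_P(Y_j-\mu)^2=\frac1m\sum_j\sum_{\theta\in\Theta_j}\frac{\|\Pi_\theta x\|_2^2}{n}\le\frac1m .$$
The events $\{|Y_j-\mu|>s\}$ are independent, and their probabilities sum to at most $1/(ms^2)$. If $|\hat\mu-\mu|>s$, at least $k/2$ of them occur. This has probability at most $(ms^2)^{-k/2}/(k/2)!$, and $(k/2)!\ge(k/2e)^{k/2}$.

(b) Fix a scenario and its residual $u=b-a$. Put $d=\sum_j\mathbf 1_{L_j}-\mathbf 1_A$. Counting ordered pairs of lines through each point gives $\|d\|_2^2\le k(k-1)$. Since $a$ is supported in $A$,
$$\frac12\le1-\frac kq\le u^\top(\mathbf 1-\mathbf 1_A)=u^\top\Big(\mathbf 1+d-\sum_j\mathbf 1_{L_j}\Big)\le|u^\top\mathbf 1|+k\|u\|_2+\sum_j|u^\top\mathbf 1_{L_j}| . \tag{6}$$

Let $\sigma:\mathbb F_q\to[q]$ be a uniformly random bijection, and define
$$\Gamma_\sigma=\frac14\Big(\mathbf 1\mathbf 1^\top+I+\sum_{\theta\in\mathbb F_q}\frac1{\sigma(\theta)^2}\sum_{L\text{ of slope }\theta}\mathbf 1_L\mathbf 1_L^\top\Big).$$
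This matrix belongs to $\mathcal S$, because $\sum_{i\ge1}i^{-2}<2$. We claim that
$$\mathbb P\big(u^\top\Gamma_\sigma u\ge(16k)^{-2}\big)\ge\frac1{4m}. \tag{7}$$

If $|u^\top\mathbf 1|\ge1/8$ or $\|u\|_2\ge1/(8k)$, the event in (7) is certain. Otherwise (6) gives $\sum_j8k|u^\top\mathbf 1_{L_j}|\ge2k$. We can then choose integers $0\le n_j\le8k|u^\top\mathbf 1_{L_j}|$ with $\sum_jn_j=k$. The event in (7) holds whenever $\sigma(\theta_j)\le n_j$ for some $j$. By Bonferroni's inequality, this has probability at least
$$\frac kq-\frac{k^2}{2q(q-1)}\ge\frac k{2q}\ge\frac1{4m}.$$

Averaging (7) over scenarios gives a fixed $\sigma$ with $P(u_\omega^\top\Gamma_\sigma u_\omega\ge(16k)^{-2})\ge1/(4m)$. Now apply Proposition 4 to $\Gamma_\sigma$, with $\eta=1/2$, the scenarios $(\emptyset,u_\omega)$ and $f=0$. The inequality in (b) holds on average over $x=Z$, and hence for some $x$. ∎

## 7 Optimal confidence intervals

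Corollary 6 bounds the price of linearity by $O(1/\sqrt\delta)$. The example of Section 6 will give only $1/\sqrt{\delta\log(1/\delta)}$, and we now show that this smaller order is the true one.

If semilinear estimators have heavy tails, Lemma 2 provides a direction $h$ that changes the target and is invisible in the sample. Its coordinates are at most $\sqrt\delta$. We move a Gaussian vector by about $\sqrt{\log(1/\delta)}\,h$, a shift that an accurate estimator must tolerate. The main work is to show that the target still moves almost linearly once the data have been mapped into the cube.

### 7.1 Regular scenarios

In this subsection, we fix $\delta\in(0,1)$, $\eta\in(0,1/2]$, an $(r,\delta)$-accurate estimator $f$ with $r>0$, and a random sign vector $X$. We put
$$\rho=r/c_\eta,\qquad t=\sqrt{\tfrac18\log(1/\delta)},\qquad N=\lceil\delta^{-1/2}\rceil .$$
Let $X'$ be a copy of $X$ and let $g\sim N(0,\mathbb EXX^\top)$, with $X,X',g$ independent. For $x\in\{-1,1\}^n$, define
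$$W_\omega(x)=V_\omega(x\circ X\circ\sin g).$$
We also set
$$p_\omega=\mathbb P\big(W_\omega(X')>N\rho^2\big),\qquad\beta_\omega=\mathbb P\big(|f_\omega(\sin g_A)-b^\top\sin g|>r\big).$$
A scenario is *regular* if
$$V_\omega(X\circ\cos g)\le\rho^2,\qquad\mathbb EW_\omega(X')\le\rho^2,\qquad p_\omega\le\delta^{5/4},\qquad\beta_\omega\le\delta^{1/2}. \tag{8}$$

**Lemma 8.** *The irregular scenarios have probability at most $9\delta^{1/4}$.*

**Proof.** By concavity, $\mathbb EW_\omega(X')\le V_\omega(X'\circ X\circ\sin g)$. Hence (4) shows that each of the first two conditions fails with probability at most $2\delta$. Since $E_P\beta_\omega\le\delta$, the last condition fails with probability at most $\delta^{1/2}$.

For the third condition, fix sign vectors $x^1,\dots,x^N$ and let $J$ be independent and uniform on $[N]$. If $W_\omega(x^j)>N\rho^2$ for some $j$, concavity gives
$$V_\omega(x^J\circ X\circ\sin g)\ge\frac1N\sum_jW_\omega(x^j)>\rho^2 .$$
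By (4), this has $P$-probability at most $2\delta$. Averaging over independent draws of the $x^j$ from the law of $X$, we get
$$2\delta\ge E_P\big[1-(1-p_\omega)^N\big]\ge\tfrac12E_P\min(1,Np_\omega)\ge\tfrac12\delta^{3/4}\,P(p_\omega>\delta^{5/4}).$$
So the third condition fails with probability at most $4\delta^{1/4}$. Adding the four bounds proves the lemma. ∎

**Lemma 9.** *In a regular scenario, every witness satisfies $b^\top h\le10\rho/t$.*

**Proof.** Let $F(y)=b^\top\sin y$. Its first two derivatives in the direction $h$ are
$$F_1(y)=\sum_ib_ih_i\cos y_i,\qquad F_2(y)=-\sum_ib_ih_i^2\sin y_i .$$

*Bounds on the derivatives.* Lemma 2(b) and (8) give $\|F_1(g)\|_{L^2}\le\rho$. In $F_2$, write one of the two factors $h_i$ as $\mathbb E[\xi(X')X_i']$. Minkowski's inequality and Lemma 2(b), applied to $Y=x\circ\sin g$, give
$$\|F_2(g)\|_{L^2}\le\mathbb E\Big[|\xi(X')|\sqrt{W_\omega(X')}\Big].$$
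Split this expectation according to whether $W_\omega(X')\le N\rho^2$. On the first part, use $\mathbb E|\xi|\le\sqrt\delta$. On the second, use $|\xi|\le\delta^{-1/2}$ and the Cauchy–Schwarz inequality. Together with (8) and $N\le2\delta^{-1/2}$, this yields
$$\|F_2(g)\|_{L^2}\le\rho\sqrt{\delta N}+\rho\sqrt{p_\omega/\delta}\le3\delta^{1/8}\rho . \tag{9}$$

*The shift.* Write $g=\sum_x\sqrt{\pi(x)}\,z_x\,x$, where $\pi$ is the law of $X$ and the $z_x$ are independent standard Gaussians. Adding $s\sqrt{\pi(x)}\,\xi(x)$ to each $z_x$ turns $g$ into $g+sh$. This shift of $z$ has Euclidean length at most $s$, so its likelihood ratio has second moment at most $e^{s^2}$. For every Borel function $H$ and every $0\le s\le t$, it follows that
$$\mathbb E|H(g+sh)|\le e^{t^2/2}\|H(g)\|_{L^2}=\delta^{-1/16}\|H(g)\|_{L^2}. \tag{10}$$
Taylor's formula gives
$$F(g+th)-F(g)=tF_1(g)+\Delta,\qquad\Delta=\int_0^t(t-s)F_2(g+sh)\,ds .$$
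By (9) and (10), $\mathbb E|\Delta|\le\frac32t^2\delta^{1/16}\rho$.

*Comparison of the two data sets.* Let $B$ be the event that $|\Delta|>\rho$, or that $f_\omega$ errs by more than $r$ on $\sin g$ or on $\sin(g+th)$. By Markov's inequality, (8) and (10),
$$\mathbb P(B)\le\tfrac32t^2\delta^{1/16}+\delta^{1/2}+\delta^{-1/16}\delta^{1/4}\le2(1+t^2)\delta^{1/16}=2(1+t^2)e^{-t^2/2}.$$
Since $h_A=0$, the estimator returns the same value on both data sets. Outside $B$, we therefore have $t|F_1(g)|\le2r+\rho\le3\rho$. Each $g_i$ has variance one, so $\mathbb E\cos g_i=e^{-1/2}$. Consequently,
$$e^{-1/2}\,b^\top h=\mathbb EF_1(g)\le\frac{3\rho}t+\rho\sqrt{\mathbb P(B)}\le\frac{6\rho}t .$$
The last step uses $t\sqrt{2(1+t^2)}\,e^{-t^2/4}\le\sqrt2\,(t^2+\frac12)e^{-t^2/4}\le3$. We conclude by noting that $6\sqrt e<10$. ∎

### 7.2 The price of linearity

**Theorem 10.**

*(a) For every $\varepsilon\in(0,1]$, every design $P$ and every $\delta\in(0,1)$,*
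$$r_P^{\rm lin}\big((1+\varepsilon)\delta\big)\ \le\ \frac{C_\varepsilon}{\sqrt{\delta\log(1/\delta)}}\ r_P(\delta),\qquad C_\varepsilon=\frac{300}{\varepsilon\,c_{\varepsilon/5}} .$$

*(b) There is an absolute constant $c>0$ with the following property. For every $\delta\in(0,1/64]$ there is a design $P$ for the population mean, with $n=O(\delta^{-2}\log^2(1/\delta))$, such that $r_P^{\rm lin}(2\delta)>0$ and*
$$r_P^{\rm lin}(2\delta)\ \ge\ \frac{c}{\sqrt{\delta\log(1/\delta)}}\ r_P(\delta).$$

**Proof.** (a) Take $r>r_P(\delta)$ and $\eta=\varepsilon/5$. With $\rho$ and $t$ as above, set
$$R_0=\frac{10\rho}{t\sqrt\delta},\qquad R=\frac{R_0}\eta,\qquad\varphi(y)=\Big(\frac{|y|}R-1\Big)_+ .$$
Fix a random sign vector $X$, and let $M_\omega=\inf_{a\in\mathbb R^A}\mathbb E\,\varphi((b-a)^\top X)$. We bound $E_P\min(1,M_\omega)$ by considering three kinds of scenarios.

- If $\omega$ is regular, Lemmas 9 and 2(a) give $a$ with $\mathbb E(|(b-a)^\top X|-R_0)_+\le\delta R_0$. Thus $M_\omega\le\delta R_0/R=\eta\delta$.
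- If $\omega$ is irregular and $V_\omega(X)\le\rho^2$, the inequality $\varphi(y)\le y^2/(4R^2)$ gives $M_\omega\le\eta^2t^2\delta/400$. By Lemma 8, these scenarios have probability at most $9\delta^{1/4}=9e^{-2t^2}$. They contribute less than $\eta\delta$ in total.
- The scenarios with $V_\omega(X)>\rho^2$ contribute at most $(1+2\eta)\delta$, by (4).

Hence $E_P\min(1,M_\omega)\le(1+4\eta)\delta<(1+\varepsilon)\delta$ for every $X$. Lemma 1 now provides a single semilinear estimator such that, for all $x\in[-1,1]^n$,
$$P\big(|u_\omega^\top x|>2R\big)\le E_P\min\big(1,\varphi(u_\omega^\top x)\big)<(1+\varepsilon)\delta .$$
Since $20\sqrt8<60$, we have $2R\le C_\varepsilon r/\sqrt{\delta\log(1/\delta)}$. It remains to let $r$ decrease to $r_P(\delta)$.

(b) Use $P_{k,m}$ with $k=2\lceil\log(1/\delta)\rceil$ and $m=\lfloor1/(32\delta)\rfloor$. Lemma 7(a) gives $r_P(\delta)\le e\sqrt{2/(km)}$. Since $1/(8m)\ge4\delta$, Lemma 7(b) gives $r_P^{\rm lin}(2\delta)\ge c_*/k$. The quotient of these two bounds is a constant multiple of $\sqrt{m/k}$, and $m/k\ge1/(256\,\delta\log(1/\delta))$. ∎

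**Remark.** Part (a) fails for $\varepsilon=0$, even at a fixed level $\delta$. Take a small $\gamma<\delta$, and define $\alpha$ by $\alpha+(1-\alpha)\gamma=\delta$. With probability $\alpha$, observe nothing and ask for the value of one additional unit. Otherwise, use the design of part (b) for the level $\gamma$. Then $r_P(\delta)\le e\sqrt{2/(km)}$ still holds. Giving the additional unit the value $1$ shows that $r_P^{\rm lin}(\delta)\ge c_*/k$. The ratio is unbounded as $\gamma\to0$.

## 8 Choice of the loss

We call $\ell:\mathbb R_+\to\mathbb R_+$ a *$D$-doubling loss* if it is nondecreasing, positive on $(0,\infty)$, tends to $\ell(0)=0$ at the origin, and satisfies $\ell(2t)\le D\ell(t)$. Convexity is not assumed. Define
$$G(\ell)=\sup_{0<s\le t}\ \frac{\ell(t)/t^2}{\ell(s)/s^2}\in[1,\infty].$$

**Theorem 11.** *There are constants $\kappa_D,K_D>0$, depending only on $D$, such that every $D$-doubling loss satisfies*
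$$\kappa_D\,G(\ell)\ \le\ \sup_P\frac{\mathcal R_P^{\rm lin}(\ell)}{\mathcal R_P(\ell)}\ \le\ K_D\,G(\ell).$$
*The supremum is over all $n$ and all designs with $\mathcal R_P(\ell)>0$.*

**Proof.** Proposition 4 with $\eta=1/2$ gives $\mathcal R_P(\ell)\ge\frac12E_P\,\ell(c_{1/2}\sqrt{V_\omega(\Gamma)})$ for every $\Gamma\in\mathcal S$. By doubling, there is a constant $K'_D$ such that
$$\sup_{\Gamma\in\mathcal S}E_P\,\ell\Big(\sqrt{V_\omega(\Gamma)}\Big)\le K_D'\,\mathcal R_P(\ell). \tag{11}$$

For the upper bound, assume $G(\ell)<\infty$ and put
$$\Psi(v)=\inf_{s>0}\ell(s)\,(1+v/s^2).$$
Considering the cases $t\le s$ and $t>s$ separately shows that $\ell(t)\le G(\ell)\Psi(t^2)$. Taking $s=\sqrt v$, or $s\to0$ when $v=0$, shows that $\Psi(v)\le2\ell(\sqrt v)$. Apply Lemma 1 with $\varphi(y)=y^2$ and with $\mathcal C$ the convex hull of the points $(\ell(s),\ell(s)/s^2)$. Together with (11), it gives
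$$\mathcal R_P^{\rm lin}(\ell)\le G(\ell)\sup_XE_P\Psi\big(V_\omega(X)\big)\le2K_D'\,G(\ell)\,\mathcal R_P(\ell).$$

For the lower bound, fix $0<s\le t$. Let $k$ be the smallest even integer with $2^k\ge2D$, and let $m=\lceil2t^2/s^2\rceil\le3t^2/s^2$. Use $P_{k,m}$ with the target multiplied by $t$. Its minimax risk is positive, by (11) with $\Gamma=I$.

By Lemma 7(a), the error of $t\hat\mu$ exceeds $2^js$ with probability at most $(e/k)^{k/2}2^{-jk}\le2\cdot2^{-jk}$. Therefore
$$\mathcal R_P(\ell)\le\ell(s)+\sum_{j\ge0}D^{j+1}\ell(s)\cdot2\cdot2^{-jk}\le(1+4D)\,\ell(s).$$
On the other hand, Lemma 7(b) gives
$$\mathcal R_P^{\rm lin}(\ell)\ge\frac{\ell(c_*t/k)}{8m}\ge\frac{s^2}{24t^2}\,\ell(c_*t/k).$$
Since $k$ depends only on $D$, the quantity $\ell(c_*t/k)$ is at least $\ell(t)$ times a positive constant depending only on $D$. Taking the supremum over $s$ and $t$ completes the proof. ∎

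We have $G(\ell)=1$, with $D=4$, for the powers $t^p$ with $0<p\le2$, the Huber loss, the Cauchy loss $\log(1+t^2)$ and the truncated loss $\min(t^2,1)$. For all of these, semilinear estimators are optimal up to one absolute constant. The case $p=2$ gives the boundedness conjectured by Chen et al. (2020), although our constant is not small.

In contrast, the ratio is already unbounded for $t^2\log(2+t)$. For $t^p$ with $p>2$, taking $t=1$ and $s^2=2/m$ in the proof gives a ratio of order at least $n^{(p-2)/4}$ for the population mean.

## 9 Conclusion

For bounded data collected by a known random process, we have determined the worst-case cost of using weighted sums, up to constants, at every confidence level and for every doubling loss. For confidence intervals, the factor is bounded at each fixed level and grows as $1/\sqrt{\delta\log(1/\delta)}$, although it equals $1$ at $\delta=0$.

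We have not optimized the constants. The semidefinite program of Section 5.3 is guaranteed only to attain the factor $1/\sqrt\delta$, and we do not know whether the additional $\sqrt{\log(1/\delta)}$ of Theorem 10 can be gained in polynomial time. It would also be useful to identify the designs for which the optimal nonlinear intervals can be computed efficiently at high confidence.
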